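\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{asmpA}{Assumption A (Margin with Outliers)}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{t_{\mathrm{stab}}}

\title{Large-Step Gradient Descent with Weight Decay:\\ Optimal Step Complexity and the Limit of Self-Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On classification losses, gradient descent (GD) with a large constant step size oscillates, moves to a flatter region, and then converges quickly. Weight decay opposes this self-stabilization by pulling the iterates back toward sharp regions. We determine how much acceleration survives. Consider $\ell_2$-regularized logistic regression with $n$ examples, regularization $1/\kappa$, and a fixed margin that holds for all but a fraction $\nu$ of the examples. We prove that, with the best constant step size, the worst-case number of steps to accuracy $\delta$ is
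\[
\widetilde\Theta\bigl((\nu\kappa+\min\{n,\sqrt\kappa\})\log(1/\delta)\bigr).
\]
The best previous bound required separable data and had $\min\{\max\{n,\sqrt\kappa\},\kappa^{2/3}\}$ as its leading factor. On separable data, plain GD therefore matches Nesterov's rate for every sample size, and for fixed $n$ it needs only polylogarithmically many steps in $\kappa$. The upper bound holds in every dimension, from every initialization, and for multiclass cross-entropy. The lower bound comes from a failure of self-stabilization that sharpness does not detect: a rare example locks GD into an attracting cycle of loss spikes, although the minimizer is stable and the sharpness stays below the stability threshold from the first step onward. Finally, on every fixed separable dataset and for large $\kappa$, GD started at zero converges for all step sizes up to a margin-dependent fraction of the local stability threshold.
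\end{abstract}

\section{Introduction}

Neural networks are commonly trained at the edge of stability, with a step size $\eta$ too large for the descent lemma \cite{cohen}. Two effects compete in this regime. Training raises the sharpness, and the resulting oscillations lower it again. The second effect is called \emph{self-stabilization} \cite{damian}.

Linear classification is the setting where self-stabilization is best understood. Tarmoun et al.~\cite{tarmoun} describe the mechanism in detail for symmetric data, and the duration of the unstable phase is now known for general separable data \cite{wu24,crawshaw,gongli,wen}. In these problems, however, self-stabilization meets no lasting opposition. The iterates escape to infinity, the sharpness tends to zero, and every step size succeeds.

Weight decay restores the competition. With a penalty $\frac\lambda2\|\theta\|^2$, the objective has a finite minimizer and a condition number of order at most $\kappa=1/\lambda$. Any flatness gained through oscillation is gradually lost again. This leads to two questions:
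\begin{center}
\textit{Up to what step size does self-stabilization overcome weight decay?\\ How fast can GD with a constant step size be?}
\end{center}

Wu, Marion and Bartlett \cite{wmb} gave the first answers for separable binary data. They proved that $\widetilde O(\sqrt\kappa)$ steps suffice when $\kappa\gtrsim n^2$, and that $\widetilde O(\kappa^{2/3})$ steps suffice in general. They asked whether $\sqrt\kappa$ is attainable for all $n$. They also left a wide gap in the step size. Outside dimension one, their global guarantees stop at $\eta\asymp\sqrt\kappa$, while the minimizer remains locally stable up to $\eta\asymp\kappa/\log\kappa$.

We settle both questions up to logarithmic factors.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\centering On separable data with a fixed margin, the optimal step complexity of constant-step GD is $\min\{n,\sqrt\kappa\}$, up to logarithms. The obstruction to larger steps is a cycle of loss spikes driven by rare examples.}}
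\end{center}

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item We prove global convergence at the rate $(1-\eta\lambda)^t$ for step sizes up to $\kappa/Q$, within logarithmic factors, where $Q=\nu\kappa+\min\{n,\sqrt\kappa\}$ and $\nu$ is the fraction of outliers (Theorem~\ref{thm:upper}). No symmetry, spanning or initialization condition is needed.
\item We construct separable data in $\RR^3$ on which larger steps lead to an attracting cycle (Theorem~\ref{thm:spikes}). Together with a local instability caused by outliers, this shows that $Q$ is optimal in all three parameters (Theorem~\ref{thm:main}).
\item For every fixed separable dataset and all large $\kappa$, we prove convergence from zero up to $\eta\asymp\kappa/\log\kappa$. This closes the gap between local stability and convergence (Theorem~\ref{thm:fixed}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} introduces the model. Section~\ref{sec:conv} states the main results, and Section~\ref{sec:cons} develops their consequences. All proofs are in the appendices.

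\myparagraph{Notation} Norms are Euclidean norms or operator norms, and $\sigma(x)=1/(1+e^{-x})$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide constants and powers of $\log\kappa$. Both the constants and the powers may depend on the margin. Neither depends on $n$, $\nu$, $\delta$ or the dimension.

\section{Related Work}\label{sec:related}

\begin{table}[ht]
\centering\small
\caption{Step complexity for $\ell_2$-regularized logistic regression at a fixed margin, without logarithmic factors.}
\medskip
\begin{tabular}{llll}
\toprule
 & \textbf{Method} & \textbf{Data} & \textbf{Steps}\\
\midrule
Classical \cite{nesterov} & small constant step & arbitrary & at most $\kappa$\\
Nesterov \cite{nesterov} & momentum & arbitrary & at most $\sqrt\kappa$\\
Wu et al.~\cite{wmb} & large constant step & separable, $\kappa\gtrsim n\log n$ & at most $\max\{n,\sqrt\kappa\}$\\
Wu et al.~\cite{wmb} & large constant step & separable & at most $\kappa^{2/3}$\\
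\textbf{This work} & best constant step & outlier fraction $\nu$ & $\nu\kappa+\min\{n,\sqrt\kappa\}$, tight\\
\bottomrule
\end{tabular}
\end{table}

\myparagraph{Self-stabilization} Damian et al.~\cite{damian} explain self-stabilization through a cubic expansion of the loss. Tarmoun et al.~\cite{tarmoun} turn this mechanism into rates for unregularized exponential-tail losses. They work in a tube around the max-margin line and verify their hypotheses for symmetric data. Our description of the oscillations is coarser, but it is global, and it identifies where the mechanism stops working.

\myparagraph{Large steps without regularization} Wu et al.~\cite{wu24} bound the unstable phase by $O(\eta)$ steps. Crawshaw and Liu \cite{crawshaw} remove the dependence on $\eta$ in the plane. Gong and Li \cite{gongli} and Wen et al.~\cite{wen} prove polylogarithmic bounds in every dimension, and the latter show that the worst-case exponent grows with the dimension when the margin is small. Tyurin \cite{tyurin} and Musat and Boumal \cite{musat} compare GD with the perceptron.

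We use three tools from this literature. Lemma~\ref{lem:ball} adapts the comparator and perceptron arguments of \cite{novikoff,wu24,wmb}. Lemma~\ref{lem:count} is the nested-interval argument of Gong and Li, which we reprove in the form we need. The proof of Theorem~\ref{thm:fixed} adapts the shadowing argument of \cite{musat} to weight decay.

\myparagraph{Cycles and loss spikes} Meng et al.~\cite{meng24,meng25} construct cycles below the local stability threshold for unregularized logistic regression on non-separable data. Periodic spikes also occur when weight decay is combined with normalization layers \cite{lobacheva}. Our cycles arise in a strongly convex problem with separable data and a constant margin. They attract the zero initialization, and they appear within logarithmic factors of the smallest step size at which any failure is possible.

\myparagraph{Relationship to \cite{wmb}} We study the same problem as Wu, Marion and Bartlett, extended to several classes and to outliers. Their complexity lower bound concerns runs with a monotone objective, whereas ours covers all constant step sizes. Our upper bounds improve their dependence on $n$ and $\kappa$. In the range where they already obtain $\sqrt\kappa$, their dependence on the margin is better than ours.

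\section{Setup and Motivation}\label{sec:setup}

There are $n$ examples and $K\ge2$ classes. Example $i$ is described by vectors $z_{i1},\dots,z_{i,K-1}\in\RR^d$, and
\[
\ell_i(\theta)=\log\Bigl(1+\sum_{j=1}^{K-1}e^{-\ip{z_{ij}}{\theta}}\Bigr),\qquad
L=\frac1n\sum_{i=1}^n\ell_i,\qquad F(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2 .
\]
Binary logistic regression has $K=2$ and one vector $z_i=y_ix_i$ per example. For multiclass cross-entropy, $\theta$ is the weight matrix and the vectors of example $i$ are $(e_{y_i}-e_c)x_i^\top$ for $c\ne y_i$.

Throughout, $0<\lambda\le1/2$, the minimizer of $F$ is $\theta_\lambda$, and
\[
\kappa=1/\lambda,\qquad \Lambda=\log(K/\lambda)>1,\qquad \eps=\eta\lambda,\qquad q=1-\eps .
\]
Writing $g=-\nabla L$, the GD update is
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)=q\,\theta_t+\eta\,g(\theta_t).
\end{equation}
The \emph{sharpness} at $\theta$ is $\|\nabla^2F(\theta)\|$. The rest of this section is informal.

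\subsection{Warmup Example}

Take a single example $z=1$ in one dimension, so that $\theta_{t+1}=q\theta_t+\eta\sigma(-\theta_t)$. From $\theta_0=0$, the first step lands at $\eta/2$, where the loss is almost flat. Weight decay then shrinks $\theta_t$ on the time scale $1/\eps$, and the sharpness rises. The motion ends at $\theta_\lambda\approx\Lambda$, where the sharpness is about $\lambda\Lambda$. This suggests that $\eta\approx\kappa/\Lambda$ is usable and that about $\Lambda^2$ steps suffice.

The example also shows that the gradient switches on within a narrow window. Above margin $\Lambda$, the example exerts almost no force. Below margin $0$, it causes a step of length about $\eta$.

\subsection{Rare Examples and the Two Time Scales}

Now add a group of examples that forms a small fraction $p$ of the data. While it is misclassified, this group pushes the iterate by about $\eta p$ per step. Two conditions make the push harmful.
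\begin{itemize}[leftmargin=*]
\item If $\eta p\gg\Lambda$, one push can carry a common example across its entire window. That example then causes a step of length about $\eta$.
\item If $p\ll\eps$, the total push that survives weight decay is $\eta p/\eps\ll\eta$. A step of length $\eta$ therefore overwhelms all the progress that the rare group has made.
\end{itemize}
Since $p\ge1/n$, both conditions can hold exactly when
\[
\eta\gg\max\{\sqrt{\kappa\Lambda},\ \kappa/n\}.
\]
We will show that this calculation gives the true limit of self-stabilization on separable data.

\section{Convergence Analysis}\label{sec:conv}

Our only assumption on the data has two parameters, $\gamma\in(0,1]$ and $\nu\in[0,1]$.

\begin{asmpA}
All $\|z_{ij}\|\le1$. There is a unit vector $v$ such that $\min_j\ip{z_{ij}}{v}\ge\gamma$ for all but at most $\nu n$ examples $i$.
\end{asmpA}

The case $\nu=0$ is linear separability with margin $\gamma$. Define the optimal step complexity by
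\[
T^*(\delta)=\inf_{\eta>0}\ \sup_{\text{data},\ \|\theta_0\|\le1}\ \inf\bigl\{T:\ \|\theta_t-\theta_\lambda\|\le\delta\text{ for all }t\ge T\bigr\}.
\]
The supremum runs over binary datasets of size $n$, in any dimension, that satisfy Assumption A. The step size may depend on $n,\gamma,\nu,\lambda$ and $\delta$.

\begin{theorem}[Optimal step size and step complexity]\label{thm:main}
There is an absolute constant $\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, $\gamma\le1/10$ and $\nu\le1/4$, with $\nu n$ an integer, and set
\[
Q=\nu\kappa+\min\{n,\sqrt\kappa\}.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\eta\le\bigl(\gamma^2/(125\Lambda)\bigr)^{\lfloor2/\gamma^2\rfloor+1}\,\kappa/Q$, then GD converges to $\theta_\lambda$ on every dataset satisfying Assumption A, from every initialization.
\item If $\eta\ge5\cdot10^6\sqrt\Lambda\,\kappa/Q$ or $\eta>\kappa/2$, then there is a binary dataset in dimension at most three, satisfying Assumption A, on which GD from zero has $\|\theta_t-\theta_\lambda\|>1/2$ infinitely often.
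\item For all $\delta\le1/2$, we have $T^*(\delta)=\widetilde\Theta\bigl(Q\log(1/\delta)\bigr)$.
\end{enumerate}
\end{theorem}

The next two theorems describe the dynamics on the two sides of this threshold. We have not optimized the numerical constants.

\myparagraph{Below the threshold} Let $r$ be the smaller of $\lfloor2/\gamma^2\rfloor$ and $\dim\operatorname{span}\{z_{ij}\}$. We call $\eta$ \emph{admissible} if at least one of the following conditions holds:
\begin{align}
&\eta\Bigl(\nu+\frac{\lambda(\eta+\Lambda)}{\gamma}\Bigr)\le\frac{\gamma^2}{40};\tag{S1}\label{S1}\\
&\nu=0\quad\text{and}\quad\eta\lambda n\le\Bigl(\frac{\gamma^2}{125\Lambda}\Bigr)^{r+1}.\tag{S2}\label{S2}
\end{align}
For fixed $\gamma$ and $K$, the first allows $\eta\asymp\min\{1/\nu,\sqrt\kappa\}$ with no logarithmic loss. The second allows $\eta$ within logarithmic factors of $\kappa/n$.

\begin{theorem}[Global convergence]\label{thm:upper}
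Suppose Assumption A holds and $\eta$ is admissible. For every $\theta_0$ there is a time $\ts$ with the following properties.

\smallskip\noindent\textbf{I. Unstable phase.} Its length satisfies
\[
\ts\le\frac{2}{\eta\lambda}\bigl(1+\log(1+\|\theta_0\|)\bigr).
\]
\textbf{II. Stable phase.} For all $t\ge\ts$,
\[
\eta\|\nabla^2L(\theta_t)\|\le\frac12,\qquad
\|\theta_t-\theta_\lambda\|\le\frac{6\Lambda}{\gamma\lambda}(1-\eta\lambda)^{t-\ts}.
\]
\end{theorem}

Under \eqref{S1}, averaging over $1/\eps$ steps produces an iterate with small curvature. The difficulty is to keep the curvature small. The loss is not a suitable potential, because a few examples can have very negative margins. We use $\|\nabla F\|$ instead. The margin assumption bounds the curvature in terms of this norm, and small curvature makes the norm contract.

Under \eqref{S2}, we show that the set $\{L\le1/(4\eta)\}$ is invariant despite weight decay. Over $1/(2\eps)$ steps, weight decay only rescales the trajectory by a bounded factor. This lets us count the steps spent outside the set as in \cite{gongli}.

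\myparagraph{Above the threshold} For $a\in[3/4,1]$, let $z_1,z_2,z_3\in\RR^3$ have the Gram matrix
\begin{equation}\label{eq:gram}
\Gamma=\begin{pmatrix}a&-1/100&-1/2\\-1/100&1&-1/2\\-1/2&-1/2&1\end{pmatrix}.
\end{equation}
Let $p\le1/100$ be such that $pn$ is a positive integer. The binary dataset $D(a,p)$ contains $\lfloor n/20\rfloor$ copies of $z_1$ and $pn$ copies of the rare example $z_3$. All remaining examples equal $z_2$.

\begin{theorem}[Attracting cycles of loss spikes]\label{thm:spikes}
The dataset $D(a,p)$ satisfies Assumption A with $\gamma=1/10$ and $\nu=0$, and the sharpness at its minimizer is at most $201\lambda\Lambda$. Suppose that
\[
p\ge\sqrt{\lambda\Lambda}\qquad\text{and}\qquad2\cdot10^6\,p\le\eps\le1/2 .
\]
Then, for all $a\in[3/4,1]$ outside a set of measure at most $25000\,p/\eps\le1/80$, GD from zero behaves as follows.
\begin{enumerate}[label=\textup{(\roman*)}]
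\item It converges to an attracting periodic orbit of period $\Theta(\eps^{-1}\log(\eps/p))$.
\item The rare example is never learned: $\ip{z_3}{\theta_t}\le-p/(2\lambda)$ for all $t\ge1$.
\item Once in each period, at least $94\%$ of the examples are misclassified and $L(\theta_t)\ge10^{-4}\eta$.
\item For all $t\ge1$, the sharpness at $\theta_t$ is at most $3\lambda/2$, which is less than $1/\eta$.
\end{enumerate}
\end{theorem}

For $n\ge\sqrt\kappa$ and large $\kappa$, these cycles already occur at $\eta\asymp\sqrt{\kappa\Lambda}$. At that step size, $\eta$ times the sharpness tends to zero as $\kappa\to\infty$, both on the cycle and at the minimizer. The large curvature lies between consecutive iterates, so measuring sharpness at the iterates cannot reveal it. Convergence to a cycle also persists under small changes of the data, the step size and the initialization.

\section{Instantiations and Consequences}\label{sec:cons}

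\myparagraph{A fixed separable dataset} Condition \eqref{S2} loses a power of $\Lambda$ that can be large when $\gamma$ is small. For a fixed dataset and the zero initialization, this loss disappears.

\begin{theorem}[Convergence up to the order of the stability threshold]\label{thm:fixed}
Fix any dataset satisfying Assumption A with $\nu=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all sufficiently small $\lambda$ and every $\eta\le\gamma^2/(32\lambda\Lambda)$, GD from zero satisfies the conclusions of Theorem~\ref{thm:upper}.
\item As $\lambda\to0$, the local stability threshold satisfies $2/\|\nabla^2F(\theta_\lambda)\|\le(2+o(1))/(\lambda\Lambda)$.
\end{enumerate}
\end{theorem}

Thus, for small $\lambda$, GD converges at every step size up to $\gamma^2/65$ times the local threshold. The largest step size in (i) reaches accuracy $\delta$ in $O(\gamma^{-2}\log\kappa\,\log(\kappa/\delta))$ steps. The theorem needs no genericity assumption, but how small $\lambda$ must be depends on the dataset.

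\myparagraph{The statistical regime} For distributions that are separable with a margin, \cite[Section 3]{wmb} shows that an approximate minimizer with $\lambda\asymp1/n$ has population risk $\widetilde O(1/n)$. Their analysis reaches such a point in $O(n^{2/3}\log n)$ GD steps. Condition \eqref{S1} gives $O(\sqrt n\log n)$ steps, the same as the guarantee for Nesterov's method.

\myparagraph{Non-separable data} Suppose an arbitrary fraction $\nu>0$ of the labels of a separable dataset is corrupted. Condition \eqref{S1} gives global convergence for every $\eta\le\gamma^2/(80\nu)$ once $\lambda$ is small. Lemma~\ref{lem:unstable} shows that $\eta\ge200/\nu$ can fail. At a fixed margin and for small $\lambda$, the largest safe step size is therefore of order $1/\nu$.

\myparagraph{Tuning on a grid} The hard dataset in Theorem~\ref{thm:main} depends on $\eta$. Because the exceptional sets in Theorem~\ref{thm:spikes} are small, one dataset defeats a whole grid search. This holds from the zero initialization, and even for the task of classifying the training data.

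\begin{cor}\label{cor:grid}
Suppose $p=\lceil n\sqrt{\lambda\Lambda}\rceil/n\le1/100$. There is an $a$ such that, for every $\eta\le\kappa/2$ of the form $2^k$ with $k\in\mathbb Z$, GD from zero on $D(a,p)$ misclassifies $z_3$ at all times
\[
1\le t\le10^{-7}\min\{n,\sqrt{\kappa/\Lambda}\}.
\]
\end{cor}

\myparagraph{Learning-rate warmup} Increasing step sizes are known to speed up GD on logistic and related losses \cite{axiotis,kale,alimisis,liu}. The next proposition is an elementary result of that kind, included for comparison with our lower bound. Set
\begin{equation}\label{eq:W}
W=\frac{2\Lambda^2}{\gamma^2}+\frac{2\nu\Lambda}{\gamma\lambda}.
\end{equation}

\begin{prop}\label{prop:warm}
Suppose Assumption A holds, and let $\eta_{\max}=1/(8\lambda W)$. Start from zero with step size $\min\{\eta_{\max},1/(4\log K)\}$, and double the step size every $\lceil16W\rceil$ steps, capping it at $\eta_{\max}$. Then GD reaches accuracy $\delta\le1/2$ in $O\bigl(W(\Lambda+\log(W/\delta))\bigr)$ steps.
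\end{prop}

On separable data with $n\ge\sqrt\kappa$, warmup therefore needs only polylogarithmically many steps. Every constant step size needs about $\sqrt\kappa$ steps in the worst case. For large $\kappa$, the final step size $\eta_{\max}$ itself produces permanent loss spikes on some of these datasets if it is used from the start.

\section{Conclusion}

We determined, up to logarithmic factors, the largest safe constant step size and the optimal step complexity of GD for regularized logistic regression. Outliers limit the step size through local instability. Rare examples limit it through a global cycle that no sharpness measurement at the iterates reveals.

Several questions remain. We do not know the optimal power of $\Lambda$ in \eqref{S2}, although the lower bound of \cite{wen} for the unregularized problem suggests that it must grow with $r$. The optimal dependence on $\gamma$ in \eqref{S1} is also open. Our results concern linear predictors, and we have not tested whether rare examples cause similar spikes in neural networks.

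\appendix

\section*{Appendix Roadmap}
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:upper}: global convergence (Theorem~\ref{thm:upper}).
\item Appendix~\ref{app:spikes}: loss spikes (Theorem~\ref{thm:spikes} and Corollary~\ref{cor:grid}).
\item Appendix~\ref{app:main}: optimal step complexity (Theorem~\ref{thm:main}).
\item Appendix~\ref{app:fixed}: fixed datasets (Theorem~\ref{thm:fixed}).
\item Appendix~\ref{app:warm}: warmup (Proposition~\ref{prop:warm}).
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Preliminaries}

Assumption A is in force throughout this appendix. Define
\[
S_i=\sum_je^{-\ip{z_{ij}}\theta},\qquad
\pi_{ij}=\frac{e^{-\ip{z_{ij}}\theta}}{1+S_i},\qquad
G_i=\sum_j\pi_{ij}=\frac{S_i}{1+S_i}=1-e^{-\ell_i},\qquad G=\frac1n\sum_iG_i .
\]
Thus $G$ is the average probability assigned to wrong classes. Differentiation gives
\begin{equation}\label{eq:derivs}
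g=\frac1n\sum_{i,j}\pi_{ij}z_{ij},\qquad
\ip{h}{\nabla^2L\,h}=\frac1n\sum_i\Bigl[\sum_j\pi_{ij}\ip{z_{ij}}h^2-\Bigl(\sum_j\pi_{ij}\ip{z_{ij}}h\Bigr)^2\Bigr].
\end{equation}

\begin{lem}[Basic inequalities]\label{lem:basic}
For all $\theta$ and $h$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|g\|\le G\le\min\{1,L\}$ and $0\preceq\nabla^2L\preceq G\,I$;
\item $G(\theta+h)\le e^{\|h\|}G(\theta)$;
\item $\ip gv\ge\gamma G-2\nu$;
\item $\ip{g(\theta)}\theta\le G(\theta)\log(K/G(\theta))$;
\item if $0<\eps<1$ and all $\ell_i(\theta)\le\log2$, then $L(q\theta)\le K^\eps L(\theta)^q$;
\item $F(\theta_\lambda)\le\lambda W$ and $\|\theta_\lambda\|^2\le2W$, with $W$ as in \eqref{eq:W}.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{eq:derivs} and $1-e^{-\ell}\le\ell$. For (b), each $S_i$ grows by a factor of at most $e^{\|h\|}$, and hence so does $S_i/(1+S_i)$. For (c), an example with margin contributes at least $\gamma G_i/n$, and an outlier contributes at least $-G_i/n\ge(\gamma G_i-2)/n$.

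For (d), use $\ip{z_{ij}}\theta\le\log(1/\pi_{ij})$ and Jensen's inequality with the weights $\pi_{ij}/(nG)$. This gives $\ip g\theta/G\le\log((K-1)/G)$.

For (e), concavity of $x^q$ gives $S_i(q\theta)\le K^\eps S_i^q=cS_i$, where $c=(K/S_i)^\eps\ge1$ and $S_i=S_i(\theta)\le1$. Since $\log(1+cS)\le c\log(1+S)$ and $S_i\ge\ell_i(\theta)$, we get $\ell_i(q\theta)\le K^\eps\ell_i(\theta)^q$. Now average over $i$ and use concavity again.

For (f), evaluate $F$ at $\Lambda v/\gamma$. An example with margin has loss at most $Ke^{-\Lambda}=\lambda$. An outlier has loss at most $\log K+\Lambda/\gamma\le2\Lambda/\gamma$. Hence
\[
\tfrac\lambda2\|\theta_\lambda\|^2\le F(\theta_\lambda)\le\lambda+2\nu\Lambda/\gamma+\lambda\Lambda^2/(2\gamma^2)\le\lambda W.\qedhere
\]
\end{proof}

Set
\[
\rho=\frac{\eta+\Lambda}\gamma\ge1,\qquad R=4\rho+\frac\nu\lambda,\qquad t_0=\Bigl\lceil\frac2\eps\log(1+\|\theta_0\|)\Bigr\rceil .
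\]

\begin{lem}[Absorbing ball and error budget]\label{lem:ball}
If $\eps\le1/2$, then $\|\theta_t\|\le R$ for all $t\ge t_0$. Moreover, for every $T\ge1$,
\begin{equation}\label{eq:budget}
\eta\sum_{t=t_0}^{t_0+T-1}\bigl(\gamma G(\theta_t)-2\nu\bigr)\le(2+\eps T)R .
\end{equation}
\end{lem}

\begin{proof}
Let $V_t=\|\theta_t-\rho v\|^2$, and evaluate $g$ and $G$ at $\theta_t$. By \eqref{eq:gd},
\[
\theta_{t+1}-\rho v=q\bigl(\theta_t-\rho v+\tfrac\eta qg\bigr)+\eps(-\rho v).
\]
Convexity of the squared norm and Lemma~\ref{lem:basic}(a),(c),(d) give
\begin{align*}
V_{t+1}&\le qV_t+2\eta\ip g{\theta_t-\rho v}+2\eta^2G+\eps\rho^2\\
&\le qV_t+2\eta G\bigl[\log(K/G)-\gamma\rho+\eta\bigr]+4\eta\rho\nu+\eps\rho^2 .
\end{align*}
The bracket equals $\log(\lambda/G)$, and $G\log(\lambda/G)\le\lambda/e$. Therefore
\[
V_{t+1}\le qV_t+\eps(1+\rho^2+4\rho\nu/\lambda).
\]
For $t\ge t_0$ we have $q^t\|\theta_0\|^2\le1$, so $q^tV_0\le4\rho^2$. It follows that $V_t\le6\rho^2+4\rho\nu/\lambda\le(3\rho+\nu/\lambda)^2$, which gives $\|\theta_t\|\le R$.

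Finally, Lemma~\ref{lem:basic}(c) gives $\eta(\gamma G-2\nu)\le\ip v{\theta_{t+1}-\theta_t}+\eps\ip v{\theta_t}$. Summing over $t$ proves \eqref{eq:budget}.
\end{proof}

\begin{lem}[Contraction of the gradient]\label{lem:contract}
Let $\eps\le1/2$. If $\eta G\le1$ on the segment $[\theta_t,\theta_{t+1}]$, then $\|\nabla F(\theta_{t+1})\|\le q\|\nabla F(\theta_t)\|$. If this hypothesis holds for all $t\ge s$, where $s\ge t_0$, then
\[
\|\theta_t-\theta_\lambda\|\le\frac{6\Lambda}{\gamma\lambda}\,q^{t-s}\qquad(t\ge s).
\]
\end{lem}

\begin{proof}
We have $\nabla F(\theta_{t+1})=(qI-\eta H)\nabla F(\theta_t)$, where $H$ is the average of $\nabla^2L$ over the segment. The spectrum of $qI-\eta H$ lies in $[q-1,q]\subseteq[-q,q]$, which proves the first claim.

Strong convexity gives $\|\theta_t-\theta_\lambda\|\le\|\nabla F(\theta_t)\|/\lambda$. The second claim follows because
\[
\|\nabla F(\theta_s)\|\le1+\lambda R\le2+4(\eps+\lambda\Lambda)/\gamma\le6\Lambda/\gamma.\qedhere
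\]
\end{proof}

Under each admissibility condition we will find $\ts\in[t_0,t_0+1/\eps]$ satisfying Part II of the theorem. Any such time also satisfies Part I.

\subsection{Convergence under \eqref{S1}}

Put $\mu=\nu+\lambda\rho$. Condition \eqref{S1} says that $\eta\mu\le\gamma^2/40$. In particular $\eps\le1/40$. Note also that $\lambda R+2\nu\le4\mu$.

\step{Step 1: One iterate has a small gradient.}
Take $T=\lceil1/\eps\rceil$ in \eqref{eq:budget}, so that $2+\eps T\le3\eps T$. Some $s\in[t_0,t_0+T-1]$ then satisfies $\gamma G(\theta_s)\le3\lambda R+2\nu\le12\mu$. Hence
\[
\|\nabla F(\theta_s)\|\le G(\theta_s)+\lambda R\le16\mu/\gamma .
\]

\step{Step 2: The gradient stays small.}
Suppose $t\ge s$ and $\|\nabla F(\theta_t)\|\le16\mu/\gamma$. By Lemma~\ref{lem:basic}(c),
\[
\gamma G(\theta_t)\le\|g(\theta_t)\|+2\nu\le\|\nabla F(\theta_t)\|+\lambda R+2\nu\le20\mu/\gamma .
\]
Thus $\eta G(\theta_t)\le1/2$. The next step has length at most $16\eta\mu/\gamma\le2/5$. By Lemma~\ref{lem:basic}(b), $\eta G\le e^{2/5}/2<1$ along that step. Lemma~\ref{lem:contract} now gives $\|\nabla F(\theta_{t+1})\|\le16\mu/\gamma$.

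By induction these bounds hold for all $t\ge s$. Lemmas~\ref{lem:basic}(a) and~\ref{lem:contract} prove Part II with $\ts=s$.

\subsection{Convergence under \eqref{S2}}

In this subsection $\nu=0$. Let $\mathcal S=\{\theta:\eta L(\theta)\le1/4\}$.

\begin{lem}[Trapping region]\label{lem:trap}
Suppose $\eta\ge n$ and $\eps\Lambda\le\gamma^2/32$. Then \eqref{eq:gd} maps $\mathcal S$ into itself. If $\theta_s\in\mathcal S$ for some $s\ge t_0$, then Part II of Theorem~\ref{thm:upper} holds with $\ts=s$.
\end{lem}

\begin{proof}
Let $\theta\in\mathcal S$. Its image is $q\theta'$, where $\theta'=\theta+\eta'g(\theta)$ and $\eta'=\eta/q\in[\eta,2\eta]$. We have $\|\theta'-\theta\|\le\eta'G(\theta)\le1/2$. Hence $\eta'\|\nabla^2L\|\le e^{1/2}/2<1$ on $[\theta,\theta']$, and
\[
L(\theta')\le L(\theta)-\tfrac\eta2\|g(\theta)\|^2\le L(\theta)-\tfrac\eta2\gamma^2G(\theta)^2 .
\]
On $\mathcal S$ every $\ell_i\le nL\le1/4$, so $G\ge\frac78L$. With $x=\eta L(\theta)\le1/4$, it follows that
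\[
\eta L(\theta')\le x-\gamma^2x^2/4\le\tfrac14(1-\gamma^2/16).
\]
In particular $\theta'\in\mathcal S$, so Lemma~\ref{lem:basic}(e) applies to it. Since $4\eta K\le K/\lambda$ and $q\ge1/2$,
\[
4\eta L(q\theta')\le(4\eta K)^\eps\bigl(4\eta L(\theta')\bigr)^q\le\exp(\eps\Lambda-\gamma^2/32)\le1 .
\]
This proves invariance. The set $\mathcal S$ is convex and $\eta G\le1/4$ on it, so Lemma~\ref{lem:contract} gives the last claim.
\end{proof}

The next lemma and its proof follow Gong and Li \cite[Section 3]{gongli}. Let $Z$ be the convex hull of the $z_{ij}$. Every $z\in Z$ satisfies $\|z\|\le1$ and $\ip zv\ge\gamma$.

\begin{lem}[Counting steps]\label{lem:count}
Let $d_1,\dots,d_N\in Z$ and $s_1,\dots,s_N\ge1/8$. Suppose that $\sum_ts_t\le e^\Lambda$ and
\[
\Bigl\langle d_t,\sum_{k=t'}^{t-1}s_kd_k\Bigr\rangle\le2\Lambda\qquad\text{for all }t'\le t .
\]
Then $N+1\le(75\Lambda/\gamma^2)^r$.
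\end{lem}

\begin{proof}
Put $\alpha=\gamma^2/2$.

\step{Step 1: At most $r$ vectors of $Z$ have pairwise inner products at most $\alpha$.}
Let $e_1,\dots,e_m$ be such vectors. Then $\gamma^2m^2\le\|\sum_ie_i\|^2\le m+\alpha m^2$, so $m\le2/\gamma^2$.

Suppose they are linearly dependent. Then $x=\sum_{i\in I}c_ie_i=\sum_{j\in J}c_je_j$ for disjoint sets $I,J$ and positive coefficients. Pairing with $v$ shows that both sets are nonempty. Let $c_I$ and $c_J$ be the two coefficient sums. Then
\[
\gamma^2c_Ic_J\le\ip xv^2\le\|x\|^2\le\alpha c_Ic_J,
\]
which is impossible. So the vectors are independent, and $m\le r$.

\step{Step 2: Refinement of intervals.}
Say that an interval $I$ of indices has \emph{depth $k$} if there are $e_1,\dots,e_k\in Z$, with pairwise inner products at most $\alpha$, such that $\ip{e_i}{d_t}\le\alpha$ for all $i$ and all $t\in I$. Let $N_k$ be the largest size of an interval of depth $k$, or zero if there is none. Then $N_0=N$, and $N_r=0$ by Step 1.

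Let $I$ have depth $k$ and first index $t'$. For $t\in I$ put
\[
h_t=\sum_{l=t'}^{t-1}s_l,\qquad Y_t=\sum_{l=t'}^{t-1}s_ld_l,
\]
and let $h_*=8\Lambda/\gamma^2$. At most $8h_*+1\le65\Lambda/\gamma^2$ indices have $h_t<h_*$. Group the other indices by the integer $j\ge0$ for which $h_t/h_*\in[(1+\alpha/2)^j,(1+\alpha/2)^{j+1})$. The groups are intervals. Since $h_t\le e^\Lambda$, there are at most $9\Lambda/\gamma^2$ of them.

Consider a group with first index $c$, and put $e_{k+1}=Y_c/h_c$. This vector is a convex combination of vectors $d_l$ with $l\in I$, so $\ip{e_i}{e_{k+1}}\le\alpha$ for $i\le k$. For $t$ in the group,
\[
\ip{d_t}{Y_c}\le\ip{d_t}{Y_t}+(h_t-h_c)\le2\Lambda+\tfrac\alpha2h_c\le\alpha h_c .
\]
Each group therefore has depth $k+1$. We conclude that $N_k\le(65+9N_{k+1})\Lambda/\gamma^2$. Downward induction gives $N_0\le(74\Lambda/\gamma^2)^r$, which implies the claim.
\end{proof}

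We can now finish the proof under \eqref{S2}.

\step{Step 1: Reduction to large steps.}
Since $r\ge1$, we have $\eps n\le\gamma^4/(125\Lambda)^2$. If $\eta<\max\{n,\Lambda\}$, then $\eps(\eta+\Lambda)/\gamma\le3\eps n\Lambda/\gamma\le\gamma^2/40$, so \eqref{S1} holds. We may therefore assume $\eta\ge\max\{n,\Lambda\}$.

Lemma~\ref{lem:trap} now applies. Let $T=\lfloor1/(2\eps)\rfloor\ge1/(3\eps)$. It suffices to show that $\theta_t\in\mathcal S$ for some $t\in[t_0,t_0+T-1]$. Suppose that this fails.

\step{Step 2: Few steps have errors.}
Call a time in this window \emph{clean} if all $S_i(\theta_t)<1$. At any other time, $G(\theta_t)\ge1/(2n)$. Since $R\le8\eta/\gamma$, inequality \eqref{eq:budget} gives $\sum_tG(\theta_t)\le20/\gamma^2$ over the window. So at most $40n/\gamma^2$ times are not clean.

\step{Step 3: Runs of clean steps are short.}
Set
\[
\tilde\theta_t=q^{t_0-t}\theta_t,\qquad d_t=\frac{g(\theta_t)}{G(\theta_t)}\in Z,\qquad s_t=q^{t_0-t-1}\eta G(\theta_t).
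\]
Then $\tilde\theta_{t+1}=\tilde\theta_t+s_td_t$. Since $q^T\ge1/2$, we have $\sum_ts_t\le2\eta T\le1/\lambda\le e^\Lambda$.

At a clean time, all margins $\ip{z_{ij}}{\theta_t}$ are positive and $G\ge L/2>1/(8\eta)$. Thus $s_t\ge1/8$. By Lemma~\ref{lem:basic}(d), clean times $t'\le t$ satisfy
\[
\ip{d_t}{\tilde\theta_t-\tilde\theta_{t'}}\le\ip{d_t}{\tilde\theta_t}\le2\log(8\eta K)\le2\Lambda .
\]
Lemma~\ref{lem:count} therefore applies to every run of consecutive clean times. Combining it with Step 2 gives
\[
\frac1{3\eps}\le T\le\frac{41n}{\gamma^2}\Bigl(\frac{75\Lambda}{\gamma^2}\Bigr)^r .
\]
This contradicts \eqref{S2} and completes the proof of Theorem~\ref{thm:upper}.\qed

\section{Loss Spikes}\label{app:spikes}

\subsection{Proof of Theorem~\ref{thm:spikes}}

Let $p_1$ and $p_2$ be the fractions of examples equal to $z_1$ and $z_2$. Since $1/n\le p\le1/100$,
\[
p_1\in[0.04,0.05],\qquad p_2\in[0.94,0.96].
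\]

\step{Step 1: Margin and sharpness at the minimizer.}
The Schur complement of the last entry of $\Gamma$ has diagonal entries $a-1/4\ge1/2$ and $3/4$, and off-diagonal entry $-0.26$. So $\Gamma$ is positive definite, and the vectors $z_j$ exist and have norm at most one.

The vector $x=z_1+z_2+\frac54z_3$ has inner products $a-0.635$, $0.365$ and $0.25$ with $z_1,z_2,z_3$. Also $\|x\|^2\le1.05$. The margin is therefore at least $0.115/\sqrt{1.05}>1/10$.

Since $g(\theta_\lambda)=\lambda\theta_\lambda$, Lemma~\ref{lem:basic}(c),(f) with $\gamma=1/10$ gives $G(\theta_\lambda)\le\lambda\|\theta_\lambda\|/\gamma\le200\lambda\Lambda$. The sharpness bound follows from Lemma~\ref{lem:basic}(a).

\step{Step 2: A piecewise affine model.}
The normalized margins $\hat m_t=(\ip{z_j}{\theta_t}/\eta)_{j=1}^3$ satisfy
\begin{equation}\label{eq:margins}
\hat m_{t+1}=q\hat m_t+\Gamma\operatorname{diag}(p_1,p_2,p)\,\hat b_t,\qquad\hat b_{t,j}=\sigma(-\eta\hat m_{t,j}).
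\end{equation}
In particular $\hat m_1=\frac12\Gamma(p_1,p_2,p)^\top$. Define a model trajectory by $m_1=\hat m_1$ and the same recursion, with $\hat b_{t,j}$ replaced by $b_{t,j}=\mathbf 1\{m_{t,j}<0\}$.

Put
\[
\beta=p/\eps\le5\cdot10^{-7},\qquad\xi=125\beta\le10^{-4},
\]
and write $m_t=(A_t-\beta/2,\ B_t-\beta/2,\ \beta-C_t)$. Whenever $b_{t,3}=1$, the recursion becomes
\begin{equation}\label{eq:ABC}
\begin{aligned}
A_{t+1}&=qA_t+ap_1b_{t,1}-p_2b_{t,2}/100,\\
B_{t+1}&=qB_t-p_1b_{t,1}/100+p_2b_{t,2},\\
C_{t+1}&=qC_t+(p_1b_{t,1}+p_2b_{t,2})/2 .
\end{aligned}
\end{equation}
Call $(A,B,C)$ a \emph{reset state} if $A\ge1/250$ and $B,C\in[8A,1]$. The state at time one is a reset state, because
\[
A_1=\tfrac12(ap_1-p_2/100)+\beta/2-p/4\in[0.01,0.026],\qquad B_1\in[0.46,0.49],\qquad C_1\in[0.24,0.26].
\]

\step{Step 3: Every reset state leads to another.}
Start from a reset state whose first coordinate satisfies $q^kA\ne\beta/2$ for all integers $k$. Step 4 will ensure this condition. As long as $A_t>\beta/2$, we have $B_t,C_t\ge8A_t>4\beta$. So $b_t=(0,0,1)$, and all three coordinates are multiplied by $q$.

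Let $t$ be the first subsequent time with $A_t<\beta/2$. The ratios $B_t/A_t$ and $C_t/A_t$ still lie in $[8,250]$, and $q\ge1/2$. Therefore
\[
A_t\in[q\beta/2,\beta/2),\qquad B_t,C_t\in[2\beta,125\beta],\qquad b_t=(1,0,1).
\]
One step of \eqref{eq:ABC} gives the spike:
\[
A_{t+1}\ge0.03,\qquad B_{t+1}\le-3\cdot10^{-4},\qquad C_{t+1}\ge0.02,\qquad b_{t+1}=(0,1,1).
\]
A second step gives
\begin{align*}
A_{t+2}&=q^2A_t+qap_1-p_2/100\in[0.005,0.041],\\
B_{t+2}&=q^2B_t-qp_1/100+p_2\in[0.93,0.97],\\
C_{t+2}&=q^2C_t+(qp_1+p_2)/2\in[0.47,0.51].
\end{align*}
This is again a reset state. Throughout the excursion, $m_{\cdot,3}\le-\beta$ and $|m_{\cdot,2}|\ge\beta$.

The new value of $A$ hardly depends on the old one. Let $\bar A=q^2\beta/2+qap_1-p_2/100\in[0.005,0.041]$. Then $0\le\bar A-A_{t+2}\le\eps\beta/2$, and hence
\begin{equation}\label{eq:reset}
0\le\log(\bar A/A_{t+2})\le\xi\eps .
\end{equation}

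\step{Step 4: Most values of $a$ avoid small margins.}
Let $h=\log(1/q)\in[\eps,2\eps]$. Call $a$ \emph{good} if both
\[
\varphi_1=\log(2A_1/\beta)\qquad\text{and}\qquad\varphi_2=\log(2\bar A/\beta)
\]
are at distance at least $5\xi\eps$ from the lattice $h\mathbb Z$.

As functions of $a$, both $A_1$ and $\bar A$ are affine, have slope at least $0.02$, and take values in $[0.005,0.041]$. So each $\varphi_i$ has derivative at least $2/5$ and a range of length at most $2.2$. At most $4/\eps$ lattice points lie within $5\xi\eps$ of this range. Each of them excludes a set of $a$ of measure at most $25\xi\eps$. The values that are not good thus have measure at most $200\xi=25000\,p/\eps$.

Fix a good $a$. By \eqref{eq:reset} and induction, every excursion starts with $\log(2A/\beta)$ at distance at least $4\xi\eps$ from $h\mathbb Z$. Hence Step 3 applies forever. Multiplication by $q$ preserves this distance. At all times other than the spikes we therefore have
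\[
|m_{t,1}|\ge\tfrac\beta2(1-e^{-4\xi\eps})\ge\xi p .
\]
Together with Step 3, this gives
\begin{equation}\label{eq:gap}
|m_{t,j}|\ge\xi p\qquad\text{for all }t\ge1\text{ and }j=1,2,3.
\end{equation}
Every excursion after the first starts with $\log(2A/\beta)$ in the same component of $\RR\setminus h\mathbb Z$ as $\varphi_2$. So $(b_t)$ is eventually periodic, with least period
\[
P=\lceil\varphi_2/h\rceil+2=\Theta(\eps^{-1}\log(1/\beta)).
\]

\step{Step 5: GD follows the model for all time.}
Let $E_t=\|\hat m_t-m_t\|_\infty$ and $X=\eta\xi p/2$. By hypothesis, $X=62.5\,p^2/\lambda\ge\Lambda$. We claim that $E_t\le\xi p/2$ for all $t\ge1$.

We have $E_1=0$. Suppose the claim holds at time $t$. By \eqref{eq:gap}, each $\ip{z_j}{\theta_t}$ has the sign of $m_{t,j}$ and absolute value at least $X$. Hence $|\hat b_{t,j}-b_{t,j}|\le e^{-X}\le\lambda/2$. The entries of $\Gamma$ have absolute value at most one, and $p_1+p_2+p=1$. Therefore
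\[
E_{t+1}\le qE_t+\lambda/2\le q\,\xi p/2+\lambda X=\xi p/2 .
\]
This proves the claim.

It follows that $\ip{z_3}{\theta_t}\le-\eta\beta/2=-p/(2\lambda)$, which is (ii). At each spike, $\ip{z_2}{\theta_t}\le-2\cdot10^{-4}\eta$. Since $p_2\ge0.94$, this gives (iii).

\step{Step 6: Sharpness and attraction.}
For $b\in\{0,1\}^3$, consider the closed convex set
\[
\mathcal C_b=\{\theta:(1-2b_j)\ip{z_j}\theta\ge X\text{ for }j=1,2,3\}.
\]
Step 5 shows that $\theta_t\in\mathcal C_{b_t}$ for $t\ge1$. Since $\sigma'(x)\le e^{-|x|}$, we have $\|\nabla^2L\|\le\lambda/2$ on every $\mathcal C_b$. This proves (iv).

On $\mathcal C_b$, the Jacobian of the GD map has spectrum in $[q-\eps/2,q]\subseteq[0,q]$. The map is therefore $q$-Lipschitz there. For all large $t$, the points $\theta_t$ and $\theta_{t+P}$ lie in the same set $\mathcal C_b$. So $\|\theta_{t+P}-\theta_t\|$ decays geometrically, and the trajectory converges to an orbit of period $P$.

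At a point of this orbit, the $P$-fold map has a Jacobian of norm at most $q^P<1$. It contracts a small closed ball around that point into its interior, which proves (i). The trajectory enters the interior of the ball in finite time. Both properties survive small changes of the data, $\eta$, $\lambda$ and $\theta_0$.\qed

\subsection{Proof of Corollary~\ref{cor:grid}}

First consider the grid points with $\eps\ge2\cdot10^6p$. The bounds on their exceptional sets form a geometric series with sum at most $1/40<1/4$. Choose $a$ outside all these sets. For these step sizes, Theorem~\ref{thm:spikes}(ii) shows that $z_3$ is misclassified at every $t\ge1$.

Now let $\eps<2\cdot10^6p$. By \eqref{eq:margins}, $\hat m_{1,3}\le-0.24$ and $\hat m_{t+1,3}\le q\hat m_{t,3}+p$. If $1\le t\le1/(4\cdot10^6p)$, then $q^{t-1}\ge1/2$, and so $\hat m_{t,3}\le-0.12+pt<0$. The corollary follows because $1/p\ge\frac12\min\{n,\sqrt{\kappa/\Lambda}\}$.\qed

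\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first quantify the familiar obstruction of an unstable minimizer; compare \cite{wmb,meng24}.

\begin{lem}[Local instability]\label{lem:unstable}
Let $K=2$, let $\nu\le1/4$ with $\nu n$ an integer, and suppose $\eta\ge200/(\nu+\lambda\Lambda)$. There is a one-dimensional dataset, satisfying Assumption A with $\gamma=1/2$, on which GD from zero has $|\theta_t-\theta_\lambda|>1/2$ infinitely often.
\end{lem}

\begin{proof}
Take $(1-\nu)n$ examples equal to $x\in[1/2,1]$ and $\nu n$ examples equal to $-x$. Then
\[
F'(\theta)=\lambda\theta-x\bigl(\sigma(-x\theta)-\nu\bigr).
\]
Hence $m=x\theta_\lambda$ is positive and $\sigma(-m)=\nu+\lambda m/x^2$.

\step{Step 1: The minimizer repels.}
If $m\ge\Lambda/2$, then $\sigma(-m)\ge\lambda\Lambda/2$. Otherwise $\sigma(-m)\ge e^{-\Lambda/2}/2\ge\lambda\Lambda/3$, where we used $\lambda=2e^{-\Lambda}$ and $\Lambda e^{-\Lambda/2}\le2/e$. In both cases,
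\[
\sigma(-m)\ge\max\{\nu,\lambda\Lambda/3\}\ge(\nu+\lambda\Lambda)/4 .
\]
The function $\log\sigma'$ is $1$-Lipschitz. So for $|\theta-\theta_\lambda|\le1/2$,
\[
F''(\theta)\ge x^2e^{-1/2}\sigma(m)\sigma(-m)\ge(\nu+\lambda\Lambda)/64\ge3/\eta .
\]
Every GD step taken from this interval at least doubles the distance to $\theta_\lambda$. A trajectory can therefore remain in the interval only by hitting $\theta_\lambda$ exactly.

\step{Step 2: Exact hits can be avoided.}
For each $t$, the value $F'(\theta_t)$ is a real analytic function of $x\in(0,\infty)$. The GD map has derivative $1-\eps-\eta x^2\sigma'(x\theta)$. For small $x$, this derivative is everywhere positive if $\eps<1$ and everywhere negative if $\eps\ge1$. The map is then injective. Since it fixes $\theta_\lambda\ne0$, we get $\theta_t\ne\theta_\lambda$.

So none of these analytic functions vanishes identically, and together they have countably many zeros. Choose $x\in[1/2,1]$ outside this set.
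\end{proof}

Choose $\lambda_0$ so that $\Lambda\ge400$ whenever $\lambda\le\lambda_0$.

\step{Proof of (i).}
If $\nu=0$ and $n<\sqrt\kappa$, then $Q=n$ and \eqref{S2} holds.

In every other case $Q\ge\sqrt\kappa$. Indeed, either $n\ge\sqrt\kappa$, or $\nu\kappa\ge\kappa/n>\sqrt\kappa$. The hypothesis gives $\eta\lambda Q\Lambda\le c:=\gamma^3/120$. Hence each of $\eta\nu$, $\eta\sqrt\lambda$ and $\eta\lambda\Lambda$ is at most $c$. The left side of \eqref{S1} is then at most $3c/\gamma=\gamma^2/40$.

In both cases $\eta$ is admissible, and Theorem~\ref{thm:upper} applies.

\step{Proof of (ii).}
If $\eps>1/2$ or $\eta\nu\ge200$, apply Lemma~\ref{lem:unstable}. Otherwise, the hypothesis $\eps Q\ge5\cdot10^6\sqrt\Lambda$ gives
\[
\eps\min\{n,\sqrt\kappa\}=\eps Q-\eta\nu\ge4\cdot10^6\sqrt\Lambda .
\]
Set $p=\lceil n\sqrt{\lambda\Lambda}\rceil/n$. Then
\[
\sqrt{\lambda\Lambda}\le p\le\frac{2\sqrt\Lambda}{\min\{n,\sqrt\kappa\}}\le\frac{\eps}{2\cdot10^6},
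\]
so Theorem~\ref{thm:spikes} applies for some $a$. By Steps 3 and 5 of its proof, the step into each spike increases $\ip{z_1}{\theta_t}$ by at least $2X>1$. At least one endpoint of that step is farther than $1/2$ from $\theta_\lambda$.

\step{Proof of (iii).}
For the upper bound, take the largest step size allowed in (i). Theorem~\ref{thm:upper} gives
\[
T^*(\delta)\le\frac1\eps\Bigl(5+\log\frac{6\Lambda}{\gamma\lambda\delta}\Bigr)=\widetilde O\bigl(Q\log(1/\delta)\bigr).
\]

For the lower bound, part (ii) shows that a step size with finite worst-case complexity must satisfy $\eps\le1/2$ and $\eps<5\cdot10^6\sqrt\Lambda/Q$. For such a step size, let all examples equal $(1,0)\in\RR^2$ and start at $(0,1)$. The second coordinate of $\theta_t-\theta_\lambda$ is $q^t\ge e^{-2\eps t}$. Hence
\[
T^*(\delta)\ge\frac{Q\log(1/\delta)}{10^7\sqrt\Lambda}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

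The dataset is fixed, and constants in this appendix may depend on it. If \eqref{S2} holds, then (i) follows from Theorem~\ref{thm:upper}. So for (i) we may assume
\begin{equation}\label{eq:range}
\frac1n\Bigl(\frac{\gamma^2}{125\Lambda}\Bigr)^{r+1}\le\eps\le\frac{\gamma^2}{32\Lambda}.
\end{equation}
In this range $\eps$ tends to zero with $\lambda$, but more slowly than any power of $\lambda$. Steps 1--3 hold uniformly over \eqref{eq:range} once $\lambda$ is small enough.

\step{Step 1: A perceptron with weight decay.}
Put $z_{i0}=0$. For $u\in\RR^d$, let $\bar\pi_i(u)$ be the uniform distribution on the indices $j\in\{0,\dots,K-1\}$ that minimize $\ip{z_{ij}}u$. Define
\[
\bar g=\frac1n\sum_i\sum_{j\ge1}\bar\pi_{ij}z_{ij},\qquad
\bar G=\frac1n\sum_i\sum_{j\ge1}\bar\pi_{ij},\qquad
u_0=0,\qquad u_{t+1}=qu_t+\bar g(u_t).
\]
Then $\ip{\bar g(u)}u\le0$, $\|\bar g\|\le\bar G\le1$ and $\ip{\bar g}v\ge\gamma\bar G$. Moreover, $\bar G(u)\ge1/(2n)$ unless all margins $\ip{z_{ij}}u$ with $j\ge1$ are positive.

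Let $N=\lfloor8n/\gamma^2\rfloor+1$ and $M=\sum_{t<N}\bar G(u_t)$. For small $\lambda$ we have $q^N\ge1/2$, so
\[
\gamma M/2\le\ip v{u_N}\le\|u_N\|\le\sqrt M .
\]
Thus $M\le4/\gamma^2<N/(2n)$. Some $u_\tau$ with $\tau<N$ therefore has only positive margins.

\step{Step 2: Nonzero gaps are at least a power of $\eps$.}
We claim that, on some interval $0<\eps\le\eps_0$, each $u_t$ with $t\le N$ is a polynomial in $\eps$ of degree at most $t$. This is clear for $t=0$. If it holds for $u_t$, then the finitely many gaps $\ip{z_{ij}-z_{ik}}{u_t}$, for $0\le j,k<K$, are polynomials. After shrinking $\eps_0$, each gap is identically zero or has a constant strict sign. Then $\bar g(u_t)$ does not depend on $\eps$, and the claim follows for $u_{t+1}$.

Shrink $\eps_0$ once more. There is then a constant $c>0$ such that every gap up to time $N$ is either zero or at least $\Delta=c\,\eps^N$ in absolute value. By the lower bound in \eqref{eq:range},
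\[
\eta\Delta=c\,\eps^{N+1}/\lambda\ge\sqrt\kappa
\]
for small $\lambda$.

\step{Step 3: GD follows the perceptron.}
At $\eta u_t$, the softmax distribution of each example gives equal mass to the minimizing indices. It gives total mass at most $Ke^{-\eta\Delta}$ to the other indices. Therefore $\|g(\eta u_t)-\bar g(u_t)\|\le2Ke^{-\sqrt\kappa}$.

The map $g$ is $1$-Lipschitz by Lemma~\ref{lem:basic}(a). So $E_t=\|\theta_t-\eta u_t\|$ satisfies $E_0=0$ and
\[
E_{t+1}\le(1+\eta)E_t+2K\eta e^{-\sqrt\kappa}.
\]
Since $\eta\le\kappa$, we get $E_\tau\le2K(1+\kappa)^Ne^{-\sqrt\kappa}\le1$ for small $\lambda$. All margins of $\theta_\tau$ are then at least $\sqrt\kappa-1$, and
\[
\eta L(\theta_\tau)\le\kappa Ke^{1-\sqrt\kappa}\le1/4 .
\]
Here $t_0=0$, and for small $\lambda$ we have $\eta\ge n$ and $\tau<N\le2/\eps$. Lemma~\ref{lem:trap} proves (i) with $\ts=\tau$.

\step{Step 4: The local threshold.}
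By Lemma~\ref{lem:basic}(f), $L(\theta_\lambda)=O(\lambda\Lambda^2)$. Hence, at $\theta_\lambda$, every $G_i=o(1)$ and every margin $m_{ij}=\ip{z_{ij}}{\theta_\lambda}$ is at least $(1-o(1))\Lambda$. By \eqref{eq:derivs} and the Cauchy--Schwarz inequality,
\[
\ip{\theta_\lambda}{\nabla^2L(\theta_\lambda)\theta_\lambda}
\ge\frac1n\sum_i(1-G_i)\sum_j\pi_{ij}m_{ij}^2
\ge(1-o(1))\Lambda\ip{g(\theta_\lambda)}{\theta_\lambda}.
\]
Since $g(\theta_\lambda)=\lambda\theta_\lambda$ and $\theta_\lambda\ne0$, the sharpness at $\theta_\lambda$ is at least $(1-o(1))\lambda\Lambda$. This proves (ii).\qed

\section{Proof of Proposition~\ref{prop:warm}}\label{app:warm}

Let $\eta_t$ be the step size at time $t$. Since $W\ge2$, we have $\eta_t\lambda\le1/16$.

\step{Step 1: One step from a point with a small objective.}
Suppose $F(\theta_t)\le1/(4\eta_t)$. Then $\eta_tG(\theta_t)\le1/4$ and $\eta_t\lambda\|\theta_t\|\le\sqrt{\eta_t\lambda/2}\le1/4$. The step thus has length at most $1/2$, and $\eta_t\|\nabla^2F\|\le e^{1/2}/4+1/16<1$ along it. Hence
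\[
F(\theta_{t+1})\le F(\theta_t)-\tfrac{\eta_t}2\|\nabla F(\theta_t)\|^2 .
\]
Expanding the square and using strong convexity gives
\begin{equation}\label{eq:warm}
\|\theta_{t+1}-\theta_\lambda\|^2\le(1-\eta_t\lambda)\|\theta_t-\theta_\lambda\|^2-2\eta_t\bigl(F(\theta_{t+1})-F(\theta_\lambda)\bigr).
\end{equation}

\step{Step 2: The objective stays small.}
Assume that the hypothesis of Step 1 holds at all times before $t$. Then $F$ is nonincreasing up to time $t$. If $t<\lceil16W\rceil$, then $F(\theta_t)\le F(0)=\log K\le1/(4\eta_t)$.

Otherwise, the preceding block of $\lceil16W\rceil$ steps used a step size of at least $\eta_t/2$, so $\sum_{s<t}\eta_s\ge8W\eta_t$. Summing \eqref{eq:warm} and using Lemma~\ref{lem:basic}(f),
\[
F(\theta_t)\le F(\theta_\lambda)+\frac{\|\theta_\lambda\|^2}{2\sum_{s<t}\eta_s}\le\lambda W+\frac1{8\eta_t}\le\frac1{4\eta_t}.
\]
By induction, \eqref{eq:warm} holds for all $t$.

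\step{Step 3: Counting steps.}
The step size reaches $\eta_{\max}$ after $O(\Lambda)$ doublings, that is, after $O(W\Lambda)$ steps. At that time the squared distance to $\theta_\lambda$ is at most $2W$. By \eqref{eq:warm}, it then contracts by the factor $1-1/(8W)$ at every step. A further $O(W\log(W/\delta))$ steps give accuracy $\delta$.\qed

\end{document}
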